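\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eop}{\hspace*{\fill}~\rule{1.5ex}{1.5ex}\par\smallskip}

\title{\LARGE \bf Distributed Average Tracking for Nonlinear Second-order
Agents: A Counterexample and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the average tracking theorem of Ghapani, Rahili and Ren,
which concerns second-order agents on a connected undirected graph with a
globally Lipschitz nonlinearity vanishing at the origin.
A short proof of the theorem, with its original algorithm and gain conditions,
is given for solutions that exist for all time and obey $\sgn(0)=0$.
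Such solutions, however, exist only if the reference inputs already agree
asymptotically. For Filippov solutions the theorem is false, even with two agents
and constant references.
The filter is therefore corrected by changing its switching term and adding two
scalar states per agent. Under the original assumptions and with the original
controller, every Filippov solution then tracks the average, whether or not the
references are bounded.
All the convergence proofs rest on one elementary energy identity.
\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, every agent of a network holds one time varying
reference and has to follow the mean of all the references while communicating
only with its neighbors. When the agents are physical systems, an estimate of the
mean is not enough: their positions and velocities must be steered to it.

Linear estimators, such as those in \cite{freeman}, follow slowly varying
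references with a bounded error. Exact tracking is obtained with a signum
coupling on each edge in \cite{chen12}, for references with bounded derivatives,
and in \cite{chen15}, for references with bounded accelerations.
In \cite{george} the edge gains are adapted, so that bounds on the differences of
the references and of their derivatives must exist but need not be known.

References generated by a Lipschitz system may grow exponentially.
Ghapani, Rahili and Ren \cite{grr} address this case with a filter that has one
signum term and one state-dependent gain per agent. Their proof uses two block
Lyapunov computations, a spectral bound on the Laplacian, and an input-to-state
stability step. That step infers that a signum term tends to zero because its
argument does, which is not valid. The same inference is made in \cite{zhao}.
The sequel \cite{grr2} moves the signum terms to the edges and works explicitly
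with Filippov solutions.

The aim of this paper is a simpler proof of the main theorem of \cite{grr}.
That theorem does not specify a notion of solution, and \emph{in the usual
Filippov sense it cannot be proved, because it is false}. We establish the
following, always under the assumptions of \cite{grr}.
First, the theorem holds as written for Carath\'eodory solutions on $[0,\infty)$
with $\sgn(0)=0$, but this reading is vacuous unless the references agree
asymptotically (Theorem~\ref{thm:orig}).
Second, on every connected graph with at least two nodes and for all admissible
gains, there are constant references for which no solution tracks the average
(Theorem~\ref{thm:false}).
Third, with a corrected filter the full conclusion holds for all Filippov
solutions (Theorem~\ref{thm:new}).
A single identity replaces both Lyapunov computations, and no eigenvalue bound,
input-to-state stability theorem or Barbalat lemma is needed.

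Several ingredients are borrowed. The architecture, the controller and the
weighting of the energy by the Laplacian come from \cite{grr}. The energy identity
is a standard passivity computation, and the finite-time step is the reaching
argument of sliding mode control \cite{khalil}. The corrected filter uses
symmetric edge couplings as in \cite{chen12,chen15,grr2}, a gain adaptation as in
\cite{george,zhao}, and a linear consensus filter of the kind studied in
\cite{freeman}. What is added to them is the observation that this linear filter
gives every agent, up to a constant factor, a bound on all the references.

{\it Notations:} For vectors $y_1,\ldots,y_n$, we write $y$ for their stack and
$\bar y=\frac1n\sum_i y_i$ for their mean. The function $\sgn$ acts on each
component, and $\otimes$ is the Kronecker product. Limits are taken as
$t\to\infty$. Relations involving derivatives hold almost everywhere.

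\section{Problem Statement}

The agents and their references, with values in $\re^m$, obey
\begin{align}
\dot x_i&=v_i, & \dot v_i&=f(x_i,v_i,t)+u_i, \label{plant}\\
\dot r_i&=v_i^r, & \dot v_i^r&=f(r_i,v_i^r,t), \label{ref}
\end{align}
for $i=1,\ldots,n$. They communicate over an undirected graph $G$ with edge set
$E$, adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $L$, so that
\begin{equation}\label{lap}
y^T(L\otimes I_m)y=\sum_{\{i,j\}\in E}\|y_i-y_j\|_2^2 .
\end{equation}
The goal is that, for every $i$,
\begin{equation}\label{goal}
x_i-\bar r\to0,\qquad v_i-\bar v^r\to0 .
\end{equation}

\begin{assumption}\label{as:G}
The graph $G$ is connected.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is measurable in $t$, $f(0,0,t)=0$, and there are
$\rho_1,\rho_2>0$ such that, for all arguments,
\[
\|f(x,v,t)-f(x',v',t)\|_1\le\rho_1\|x-x'\|_1+\rho_2\|v-v'\|_1 .
\]
\end{assumption}

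These are the assumptions of \cite{grr}, where measurability is implicit.
Put $\rho=\max\{\rho_1,\rho_2\}$.

By a \emph{solution} of a closed loop below we mean a locally absolutely
continuous state trajectory on $[0,\infty)$ that satisfies the equations almost
everywhere, where the sign of a zero component may be any number in $[-1,1]$.
A switching term takes the same value wherever it occurs, and the two ends of an
edge use opposite values for the sign attached to that edge.
Whatever values are taken, $\xi^T\sgn(\xi)=\|\xi\|_1$.
A solution that always uses $\sgn(0)=0$ is a \emph{Carath\'eodory solution}.

Every Filippov solution is a solution in our sense. The right-hand sides below
are measurable and, on bounded time intervals, grow at most linearly in the state
once the signals determined by the references are regarded as given. Hence
Filippov solutions exist from every initial state and extend to $[0,\infty)$
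\cite[Ch.~2]{filippov}.

\begin{lemma}\label{lem:energy}
Let $k>1$, let $Q$ be symmetric positive semidefinite, and let
$\ddot y+k\dot y+ky=w$, with $y$ and $\dot y$ locally absolutely continuous. Put
$e=y+\dot y$ and $V=\frac12(y^TQy+e^TQe)$. Then
\begin{equation}\label{energy}
\dot V\le-cV+e^TQw,\qquad c=2\min\{1,k-1\}.
\end{equation}
In particular, $V\to0$ exponentially if $e^TQw\le0$ for all large $t$.
\end{lemma}

\emph{Proof}: We have
\begin{equation}\label{ye}
\dot y=-y+e,\qquad \dot e=-y-(k-1)e+w .
\end{equation}
The cross terms in $\dot V$ cancel, which leaves
$\dot V=-y^TQy-(k-1)e^TQe+e^TQw$.
\eop

\subsection{Main Result}

Each agent has a filter state $z_i$ and forms the quantities
\begin{gather*}
p_i=z_i+r_i,\qquad q_i=\dot p_i,\qquad s_i=p_i+q_i,\\
\tilde x_i=x_i-p_i,\qquad \tilde v_i=v_i-q_i,\\
\psi_i=\|r_i\|_1+\|v_i^r\|_1+\gamma,\\
\chi_i=\|x_i-r_i\|_1+\|v_i-v_i^r\|_1+\gamma .
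\end{gather*}
With $\xi_i=\sum_j a_{ij}(s_i-s_j)$, the algorithm of \cite{grr} is
\begin{align}
\ddot z_i&=-\kappa z_i-\kappa\dot z_i-\alpha\psi_i\sgn(\xi_i),\label{old}\\
u_i&=\ddot z_i-\eta(\tilde x_i+\tilde v_i)
      -\eta\chi_i\sgn(\tilde x_i+\tilde v_i).\label{ctrl}
\end{align}
The main theorem of \cite{grr} asserts \eqref{goal} under
Assumptions~\ref{as:G} and~\ref{as:f} whenever $\alpha>\rho+\kappa$ and
\begin{equation}\label{gains}
\kappa>1,\qquad\gamma>0,\qquad\eta>\max\{1,\rho\}.
\end{equation}

Two facts hold for every filter. First, by \eqref{ref} and
Assumption~\ref{as:f}, the signal $d_i=\ddot r_i+\kappa\dot r_i+\kappa r_i$
satisfies
\begin{equation}\label{d}
\|d_i\|_1\le(\rho+\kappa)(\psi_i-\gamma).
\end{equation}
Second, each agent follows its own filter.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{as:f} and \eqref{gains}, the input \eqref{ctrl} gives
$\tilde x_i\to0$ and $\tilde v_i\to0$ exponentially.
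\end{lemma}

\emph{Proof}: Apply Lemma~\ref{lem:energy} with $y=\tilde x_i$, $k=\eta$, $Q=I$ and
\[
w=f(x_i,v_i,t)-f(r_i,v_i^r,t)-\eta\chi_i\sgn(e).
\]
Here $e^Tw\le(\rho-\eta)\chi_i\|e\|_1\le0$.
\eop

We begin with what is true of the original algorithm.

\begin{theorem}\label{thm:orig}
Let Assumptions~\ref{as:G} and~\ref{as:f} and \eqref{gains} hold, let
$\alpha>\rho+\kappa$, and apply \eqref{old} and \eqref{ctrl} to \eqref{plant}.

(a) Along every solution, $p_i-p_j\to0$ and $q_i-q_j\to0$ for all $i,j$, and
$\xi=0$ after a finite time.

(b) Every Carath\'eodory solution on $[0,\infty)$ achieves \eqref{goal}. Such a
solution exists only if $r_i-r_j\to0$ for all $i,j$.
\end{theorem}

\emph{Proof}: (a) Apply Lemma~\ref{lem:energy} with $y=p$, $k=\kappa$ and
$Q=L\otimes I_m$. Then $e=s$, $Qs=\xi$ and $w_i=d_i-\alpha\psi_i\sgn(\xi_i)$,
so \eqref{d} gives
\[
e^TQw=\xi^Tw\le-\alpha\gamma\|\xi\|_1 .
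\]
Thus $V\to0$, and the two limits follow from \eqref{lap} and connectedness.
Now let $U=\frac12s^TQs$. By \eqref{ye}, $\xi^Ts\ge0$ and $\sum_i\xi_i=0$,
\[
\dot U\le-\xi^Tp+\xi^Tw
\le\big(\max_i\|p_i-\bar p\|_1-\alpha\gamma\big)\|\xi\|_1 .
\]
The maximum tends to zero. As functions of $s$, both $\|\xi\|_1$ and $\sqrt U$ are
seminorms with kernel $\ker Q$, so they are equivalent. Hence
$\dot U\le-c'\sqrt U$ for large $t$ and some $c'>0$. Therefore $U$, and with it
$\xi$, reaches zero in finite time and stays there.

(b) From that time on, $\sgn(0)=0$ turns \eqref{old} into
$\ddot z_i+\kappa\dot z_i+\kappa z_i=0$, so $z_i,\dot z_i\to0$. Then
$p_i-\bar r=(p_i-\bar p)+\bar z\to0$, and likewise $q_i-\bar v^r\to0$.
Lemma~\ref{lem:track} gives \eqref{goal}. Finally,
$r_i-r_j=(p_i-p_j)-(z_i-z_j)\to0$.
\eop

If the references do not agree asymptotically, the filter must slide on $\xi=0$
with nonzero values of the signs. The conclusion can then fail.

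\begin{theorem}\label{thm:false}
Let $G$ be connected with $n\ge2$, let $m=1$ and $f=0$, and take any $\alpha>0$
and any gains satisfying \eqref{gains}. Choose constant references with $r_1=0$
and $\bar r>\alpha\gamma/\kappa$. Then no solution of \eqref{plant}, \eqref{old}
and \eqref{ctrl}, and in particular no Filippov solution, achieves \eqref{goal}.
\end{theorem}

\emph{Proof}: Here $p_1=z_1$ and $\psi_1=\gamma$, so
\[
\ddot z_1+\kappa\dot z_1+\kappa z_1\le\alpha\gamma .
\]
If \eqref{goal} held, Lemma~\ref{lem:track} would give $z_1\to\bar r$ and
$\dot z_1\to0$. Integrating the inequality over $[t,t+1]$ and letting
$t\to\infty$ would give $\kappa\bar r\le\alpha\gamma$, a contradiction.
\eop

\begin{remark}\label{rem:third}
Raising $\alpha$ after seeing the references does not help. Take $n=2$, $m=1$,
$f=0$, $r_1=0$, $r_2=1$ and $\gamma=1$, so that $\psi_1=1$ and $\psi_2=2$. Since
$\xi_2=-\xi_1$ at every state, the two signs in \eqref{old} are opposite along any
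Filippov solution. Hence $y=2z_1+z_2$ solves $\ddot y+\kappa\dot y+\kappa y=0$,
and $2p_1+p_2\to1$. By Theorem~\ref{thm:orig}(a) and Lemma~\ref{lem:track}, for all
admissible $\kappa,\alpha,\eta$ and all initial states, both agents converge to
$1/3$. The average is $1/2$.
\end{remark}

The examples expose two defects. The switching terms do not cancel over the
network, and an agent with a small reference has too small a gain to follow a
large average. To remove the first defect, we replace \eqref{old} by
\begin{equation}\label{new}
\ddot z_i=-\kappa z_i-\kappa\dot z_i-\sum_{j}a_{ij}g_{ij}\sgn(s_i-s_j)
\end{equation}
with $g_{ij}=g_{ji}$. To remove the second, we take
\begin{equation}\label{adapt}
\begin{aligned}
g_{ij}&=\alpha_i\phi_i+\alpha_j\phi_j,\\
\dot\phi_i&=\psi_i-\phi_i+\textstyle\sum_j a_{ij}(\phi_j-\phi_i),
 &\phi_i(0)&>0,\\
\dot\alpha_i&=\phi_i\textstyle\sum_j a_{ij}\|s_i-s_j\|_1,
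 &\alpha_i(0)&\ge0 .
\end{aligned}
\end{equation}
Agent $i$ receives $s_j$, $\phi_j$ and $\alpha_j$ from its neighbors. It needs
neither $n$ nor any spectral information about $G$.

\begin{theorem}\label{thm:new}
Let Assumptions~\ref{as:G} and~\ref{as:f} and \eqref{gains} hold, and apply
\eqref{new}, \eqref{adapt} and \eqref{ctrl} to \eqref{plant}. Then every solution
achieves \eqref{goal}, for arbitrary initial values of
$x_i,v_i,z_i,\dot z_i,r_i,v_i^r$. Moreover, each $\alpha_i$ has a finite limit.
\end{theorem}

\emph{Proof}: Put $\delta=\sum_l\|d_l\|_1$. We first show that there is a
constant $K$ with
\begin{equation}\label{K}
\delta\le K\phi_i\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}
The $\phi_i$ stay positive, because at the first zero of any of them we would have
$\dot\phi_i\ge\gamma>0$. Fix $l$ and let $h_i=\phi_i/\psi_l$. By \eqref{ref},
$\dot\psi_l\le(1+\rho)\psi_l$, and therefore
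\[
\dot h_i\ge\frac{\psi_i}{\psi_l}+\sum_j a_{ij}h_j-(n+1+\rho)h_i .
\]
An inequality $\dot h\ge b-ah$ with constants $a,b>0$ implies
$h\ge\min\{h(0),b/a\}$. Thus $\inf_t h_l>0$, and $\inf_t h_j>0$ implies
$\inf_t h_i>0$ for each neighbor $i$ of $j$. By connectedness, all the ratios
$\psi_l/\phi_i$ are bounded, and \eqref{d} gives \eqref{K}.

Second, apply Lemma~\ref{lem:energy} directly to the errors $y_i=p_i-\bar r$, with
$k=\kappa$ and $Q=I$. Then $e_i-e_j=s_i-s_j$ and
\[
w_i=d_i-\bar d-\sum_j a_{ij}g_{ij}\sgn(s_i-s_j).
\]
We have $\sum_i e_i^T(d_i-\bar d)=\sum_i(e_i-\bar e)^Td_i$. Since any two nodes are
joined by a path, $\|e_l-\bar e\|_1\le\sum_{\{i,j\}\in E}\|s_i-s_j\|_1$ for each
$l$. Pairing the two switching terms of each edge, we obtain, for any symmetric
gains,
\begin{equation}\label{key}
e^Tw\le\sum_{\{i,j\}\in E}(\delta-g_{ij})\|s_i-s_j\|_1 .
\end{equation}
By \eqref{K}, $\delta-g_{ij}\le(K-\alpha_i)\phi_i+(K-\alpha_j)\phi_j$. Hence
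\[
e^Tw\le\sum_i(K-\alpha_i)\dot\alpha_i=-\dot W,\quad
W=\tfrac12\sum_i(K-\alpha_i)^2 ,
\]
and \eqref{energy} becomes $\dot V+\dot W\le-cV$. So $V+W$ decreases to a limit,
and $V$ is integrable. Each $\alpha_i$ is then bounded and nondecreasing, so it
converges. Consequently $W$ converges, and so does $V$. Being integrable, $V$ has
limit zero. Thus $p_i-\bar r\to0$ and $q_i-\bar v^r\to0$, and
Lemma~\ref{lem:track} gives \eqref{goal}.
\eop

\begin{remark}
Summing \eqref{adapt} gives $\frac{d}{dt}\bar\phi=\bar\psi-\bar\phi$. The gains
$g_{ij}$ are therefore bounded whenever the references and their velocities are.
The constant $K$ appears only in the proof.
\end{remark}

\subsection{Discussion}

If the agents share a clock and growing gains are acceptable, the additional
states \eqref{adapt} can be dropped. The hypotheses are then exactly those of
\cite{grr}, and only the switching term of the filter differs.

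\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:G} and~\ref{as:f} and \eqref{gains} hold, and let
$\alpha>\rho+\kappa$. Apply \eqref{new} with $g_{ij}=\gamma\exp(\alpha t)$ and
\eqref{ctrl} to \eqref{plant}. Then every solution achieves \eqref{goal} at an
exponential rate.
\end{theorem}

\emph{Proof}: By \eqref{d} and $\dot\psi_l\le(1+\rho)\psi_l$, we have
$\delta=O(\exp((1+\rho)t))$. Since $\alpha>1+\rho$, \eqref{key} gives $e^Tw\le0$
for large $t$. Lemmas~\ref{lem:energy} and~\ref{lem:track} finish the proof.
\eop

These gains diverge even for constant references, so \eqref{adapt} is the more
practical choice.

\begin{remark}
Symmetry alone does not repair the filter. Theorem~3.3 of the arXiv version of
\cite{grr2} uses \eqref{new} with $g_{ij}=\beta(\psi_i+\psi_j)$, where $\beta$ is
constant and $\psi_i$ also contains $\|\dot v_i^r\|_1$. Take the path with edges
$\{1,2\}$ and $\{2,3\}$, $m=1$, $f=0$, $\gamma=1$, and constant references
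$r_1=r_2=0$, $r_3>6\beta/\kappa$. The controller of \cite{grr2} gives
$\ddot{\tilde x}_1=-\eta\psi'(e+\sgn(e))$, where $e=\tilde x_1+\tilde v_1$,
$\eta>1$ and $\psi'(t)\ge1$. Lemma~\ref{lem:energy} with $k=\eta$ again yields
$\tilde x_1,\tilde v_1\to0$. The switching term in the filter of agent~1 has
magnitude at most $2\beta<\kappa\bar r$, so the proof of Theorem~\ref{thm:false}
shows that \eqref{goal} fails. We make no claim about the journal version of
\cite{grr2}, or about the second theorem of \cite{grr}, which treats bounded $f$
with a different algorithm.
\end{remark}

\section{CONCLUSIONS}

The average tracking theorem of \cite{grr} was reexamined by means of one energy
identity. The original algorithm brings the agents to agreement. It tracks the
average along Carath\'eodory solutions defined for all time, which exist only for
asymptotically equal references, and it can miss the average along every Filippov
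solution. With symmetric edge gains built from a diffused bound on the references
and an adaptive factor, average tracking was proved for all Filippov solutions,
under the original connectivity and Lipschitz assumptions and with the original
controller.

\end{document}
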